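\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hb}[1]{\mathbb{H}_{#1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
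\newtheorem*{massumption}{Main Assumption}

\title{Almost every Pontryagin extremal is locally optimal, with an application to arbitrary sub--Finsler problems on Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a converse to Pontryagin's maximum principle. The data are $C^2$ in the state, the control set is an arbitrary compact set, and no smoothness of the maximized Hamiltonian is assumed. Almost every covector lies on exactly one extremal, the velocity of this extremal has locally bounded variation, and its short arcs are the unique optimal trajectories between their ends. The resulting flow is almost everywhere differentiable and symplectic, and its differential gives a Jacobi condition for long arcs. As an application, convex trigonometry and the formulae for sub--Finsler geodesics on $\Hb{2n+1}$ extend, for almost all covectors, to every convex set of unit velocities. For a typical such set and $n\ge2$, these covectors form a set of full measure and of the first category.
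\end{abstract}

\section*{Introduction}

Geodesics of left--invariant sub--Finsler metrics on the Heisenberg group $\Hb{3}$ are known for every convex set $U$ of unit velocities, thanks to Busemann~\cite{Busemann} (1947) and Berestovskii~\cite{Berestovskii} (1994). Convex trigonometry, introduced by Lokutsievskiy in~\cite{CT1}, expresses them by the same formulae as in the sub--Riemannian case, however irregular $\partial U$ may be. In~\cite{Lok}, he integrated Pontryagin's maximum principle (PMP) on $\Hb{2n+1}$ for the sets $U$ that admit generalized spherical coordinates. In those formulae, some extremals depend on arbitrary measurable functions, but this freedom disappears for almost all values of the constants of integration. Two questions arise for a general $U$. Does PMP still define a flow that can take the place of the trigonometric functions? Are its solutions really geodesics, that is, are their short arcs shortest paths?

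Both questions make sense for any optimal control problem. When the maximized Hamiltonian $H$ is smooth, the answers are classical: extremals form a symplectic flow, their short arcs are optimal, and long arcs are governed by conjugate points (see~\cite[Chapters 17 and 21]{AgrachevSachkov}). But $H$ is a maximum, so it is often not smooth, and then this picture breaks down. Extremals may branch, and they may chatter in a structurally stable way~\cite{Kupka}. For branching and local optimality on sub--Finsler Lie groups, see~\cite{LNP}. Fukuoka, Prudencio, and Rodrigues~\cite{FPR} have recently shown that even a smooth extremal of a nonsmooth Finsler metric need not be locally minimizing. Hamiltonian sufficient conditions have been obtained for extremals of a prescribed structure, for instance for bang--bang extremals with regular switchings~\cite{ASZ} and for piecewise regular extremals~\cite{AgrachevMotta}. An arbitrary convex set provides no such structure: its corners may be dense, and its curvature may be a singular measure of Cantor type.

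We show that the classical picture is nevertheless correct outside a set of Liouville measure zero. This holds for every problem with a compact control set and data that are $C^2$ in the state. No genericity, convexity, or controllability is required.

The closest earlier results on the flow belong to the theory of rough vector fields. The Hamiltonian field of $H$ has bounded variation, so by Ambrosio's theorem~\cite{Ambrosio} it has a unique regular Lagrangian flow, and Bianchini and De Nitti~\cite{BianchiniDeNitti} proved that such flows are differentiable in measure. These theorems concern a volume preserving family of trajectories. They do not exclude other trajectories through the same points, and they do not concern optimality. Uniqueness of the trajectory through almost every point holds for divergence free fields of class $W^{1,r}$ on $\R^d$ with $r>d$~\cite{CaravennaCrippa}, but it fails for $r<d-1$ even among autonomous Hamiltonian fields~\cite{GiriSorella}. We borrow two ideas from this theory. The first is Ambrosio's use of Alberti's rank one theorem~\cite{Alberti} to make the singular part of the derivative small in an anisotropic norm. The second is a Vitali argument for tubes around trajectories, as in Yang's work~\cite{Yang}. We combine them with the monotonicity of the subdifferential to bound the oscillation of the field around almost every extremal at all scales at once, and we show that this one bound implies both uniqueness and optimality.

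The class of problems is described in Sec.~\ref{sec:assumption}, and known facts on semiconvex functions are collected in Sec.~\ref{sec:semiconvex}. The main results, Theorems~\ref{thm:flow} and~\ref{thm:main}, are proved in Sec.~\ref{sec:main}. Long arcs are treated in Sec.~\ref{sec:jacobi}. We return to Heisenberg groups in Sec.~\ref{sec:heisenberg} and~\ref{sec:typical}.

\section{Main assumption on control problems}
\label{sec:assumption}

Let $M$ be a smooth manifold of dimension $m$. We consider the problem
\begin{equation}
\label{eq:problem}
	\begin{array}{c}
		\displaystyle\cJ=\int_a^b\ell(q,u)\,dt\to\min;\\[2mm]
		\dot q=f(q,u),\quad u(t)\in U;\qquad q(a)=q_a,\quad q(b)=q_b,
	\end{array}
\end{equation}
where the instants $a$ and $b$ are fixed and the controls are measurable.

\begin{massumption}
	The set $U$ is a compact metric space. The maps $f$ and $\ell$, together with their first and second derivatives in $q$, are continuous on $M\times U$.
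\end{massumption}

We write $\lambda=(q,p)$ for canonical coordinates on $T^*M$ and put
\[
	J(\alpha,\beta)=(\beta,-\alpha),\qquad
	\omega\big((v,\pi),(v',\pi')\big)=\langle\pi,v'\rangle-\langle\pi',v\rangle.
\]
The Pontryagin function and the maximized Hamiltonian are
\[
	h_u(\lambda)=\langle p,f(q,u)\rangle-\ell(q,u),\qquad H(\lambda)=\max_{u\in U}h_u(\lambda).
\]
An \emph{extremal} is a locally Lipschitz curve $\lambda(t)$ such that, for some control $u(t)$ and a.e.\ $t$,
\[
	\dot\lambda=J\nabla h_{u(t)}(\lambda)\qquad\text{and}\qquad h_{u(t)}(\lambda)=H(\lambda).
\]
Its cost is $\int(\langle p,\dot q\rangle-H)\,dt$, whichever of these controls is used.

For $\ell=0$, the extremals with $H>0$ are the normal extremals of the time minimization problem. A sub--Finsler problem is the time minimization problem with $f(q,u)=\sum_{i=1}^k u_iX_i(q)$, where the smooth vector fields $X_i$ are linearly independent and $U\subset\R^k$ is a compact convex set with $0\in\Int U$. By a \emph{geodesic} we mean a trajectory that is a shortest path on a neighborhood of each instant.

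A function $H$ on a convex domain is \emph{semiconvex} if $G=H+\frac\kappa2|\lambda|^2$ is convex for some $\kappa\ge0$. Its subdifferential is $\partial H(\lambda)=\partial G(\lambda)-\kappa\lambda$. This is the set of differentials of $C^2$ functions that touch $H$ from below at $\lambda$, so it does not depend on coordinates.

\begin{proposition}
\label{prop:inclusion}
	Under the main assumption, $H$ is locally semiconvex, and every extremal satisfies
	\begin{equation}
	\label{eq:inclusion}
		\dot\lambda(t)\in J\partial H(\lambda(t))\quad\text{for a.e.\ }t.
	\end{equation}
	Conversely, a solution of~\eqref{eq:inclusion} is an extremal if $H$ is differentiable at $\lambda(t)$ for a.e.\ $t$.
\end{proposition}

\begin{proof}
	The Hessians of $h_u$ are locally bounded uniformly in $u$. Hence the functions $h_u+\frac\kappa2|\lambda|^2$ are locally convex with a common $\kappa$, and so is their maximum. If $h_u(\lambda)=H(\lambda)$, then $h_u$ touches $H$ from below, so $\nabla h_u(\lambda)\in\partial H(\lambda)$. For the converse, take a measurable selection $u(t)$ of the maximizers. Then $\nabla h_{u(t)}=\nabla H$ at all points $\lambda(t)$ where $H$ is differentiable.
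\end{proof}

\section{Introduction to semiconvex Hamiltonians}
\label{sec:semiconvex}

This section lists the known facts that we use. Proofs can be found in~\cite{Clarke,Filippov,AFP}. Put $d=2m$, and let $H$ be a semiconvex function on $\R^d$.

The sets $\partial H(\lambda)$ are nonempty, compact, and convex, and they depend upper semicontinuously on $\lambda$. The function $H$ is differentiable exactly where $\partial H$ is a single point. The mean value theorem holds: $H(\lambda+v)-H(\lambda)=\langle\xi,v\rangle$ for some $\xi\in\partial H(\lambda+sv)$ and $s\in[0,1]$. If $\chi\ge0$ is smooth and compactly supported, then $\chi H$ is again semiconvex.

Inclusion~\eqref{eq:inclusion} has a solution through every point, and a solution can be continued as long as it stays in a compact set. If $H_k$ are mollifications of $H$ at scales tending to zero, then any locally uniform limit of trajectories of the fields $J\nabla H_k$ solves~\eqref{eq:inclusion} (see~\cite[\S7]{Filippov}).

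The distributional Hessian of a convex function $G$ is a measure with values in nonnegative matrices, so its total variation is bounded by its trace $\Delta G$. The Poincar\'e inequality therefore gives, for every ball $B$ of radius $r$, a vector $\xi_B$ with
\begin{equation}
\label{eq:poincare}
	\int_B|\nabla G-\xi_B|\,d\lambda\le C_d\,r\,\Delta G(B).
\end{equation}
Here and below, $C_d$ denotes constants that depend only on $d$.

The one deep result that we need is Alberti's theorem that the singular part of the derivative of a map of bounded variation has rank one. For the map $\nabla H$, it reads as follows.

\begin{theorem}[see~\cite{Alberti} and {\cite[Theorem 3.94]{AFP}}]
\label{thm:alberti}
	The singular part of $D^2H$ with respect to the Lebesgue measure has the form $(e\otimes e)\,\sigma$, where $\sigma$ is a nonnegative Radon measure and $e$ is a Borel field of unit vectors.
\end{theorem}

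\section{Uniqueness and optimality of almost all extremals}
\label{sec:main}

The words ``almost every'' on $T^*M$ refer to the Liouville measure. Distances are taken in any Riemannian metric.

\begin{theorem}
\label{thm:flow}
	Let $H$ be a locally semiconvex function on $T^*M$. There exists a set $\cR\subset T^*M$ of full measure such that the following holds for every $\lambda_0\in\cR$.
	\begin{enumerate}
		\item\label{item:unique} Inclusion~\eqref{eq:inclusion} has exactly one maximal solution $\lambda(t)=\phi^t(\lambda_0)$ with $\lambda(0)=\lambda_0$, and it stays in $\cR$. The function $H$ is constant on it and is differentiable at $\lambda(t)$ for a.e.\ $t$. The velocity $\dot\lambda$ has locally bounded variation.
		\item\label{item:stable} For every compact interval $I\ni0$ in the domain of $\lambda$, there is a constant $C$ such that every maximal solution $\mu$ starting close enough to $\lambda_0$ is defined on $I$ and satisfies $\mathrm{dist}(\mu(t),\lambda(t))\le C\,\mathrm{dist}(\mu(0),\lambda_0)$ there.
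	\end{enumerate}
	Moreover, each map $\phi^t$ preserves the Liouville measure on its domain.
\end{theorem}

\begin{theorem}
\label{thm:main}
	Suppose that the main assumption holds. Then almost every $\lambda_0\in T^*M$ lies on exactly one maximal extremal $\lambda(t)=(q(t),p(t))$, and every instant in its domain has a neighborhood $I$ such that, for all $[a,b]\subset I$,
	\begin{enumerate}
		\item the arc $q|_{[a,b]}$ is the unique optimal trajectory in problem~\eqref{eq:problem} with $q_a=q(a)$ and $q_b=q(b)$;
		\item if $\ell=0$ and $H(\lambda_0)>0$, then this arc is the unique fastest trajectory from $q(a)$ to $q(b)$.
	\end{enumerate}
\end{theorem}

Before the proofs, we comment on the statements. In Theorem~\ref{thm:main}, the arc is compared with all admissible trajectories, and not only with nearby ones. No instants are excluded: the conclusion holds across every switching, even if the switchings are dense in time. On the other hand, ``almost every'' refers to covectors and not to endpoints. The exceptional extremals can reach a set of endpoints of positive measure, as they do for polygonal norms on $\Hb{3}$~\cite{Berestovskii}.

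\begin{corollary}
\label{cor:subfinsler}
	In any sub--Finsler problem, almost every covector determines a unique extremal, its projection is a geodesic, and its control has locally bounded variation. If $U$ is a polytope, this control is bang--bang with locally finitely many switchings. In a left--invariant problem on a Lie group, all this holds for almost every covector at the identity.
\end{corollary}

\begin{proof}
	Here $H=s_U(\langle p,X_1\rangle,\ldots,\langle p,X_k\rangle)$, where $s_U$ is the support function, so $H>0$ almost everywhere. The control is a smooth function of $(q,\dot q)$, hence it has locally bounded variation. Where $H$ is differentiable, the maximizing control is unique. For a polytope it is then a vertex, and a function of bounded variation with finitely many values has finitely many jumps. The last claim follows from Fubini's theorem, since left translations preserve the listed properties.
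\end{proof}

We now turn to the proofs. We first treat a compactly supported semiconvex function $H$ on $\R^d$. Put $F=J\partial H$, and let $L$ bound the lengths of all vectors in the sets $F(\lambda)$. Each linear symplectic map $S$ defines a Euclidean norm $|v|_S=|S^{-1}v|$. For a solution $\lambda$ of~\eqref{eq:inclusion} on a compact interval $I$, put
\[
	\Theta_S(\lambda,I)=\sup_{r>0}\ \frac1r\int_I\osc_S(\lambda(t),r)\,dt,
	\qquad\text{where}\quad
	\osc_S(\lambda_0,r)=\diam_S\bigcup_{|\mu-\lambda_0|_S\le r}F(\mu).
\]
The symplectic substitution $\lambda=S\lambda'$ replaces $H$ by $H\circ S$, preserves volume, and turns $|\cdot|_S$ into the standard norm. We fix a countable dense set $\cS$ of linear symplectic maps.

\begin{definition}
	An instant $t_0$ is regular for a solution $\lambda$ if $\Theta_S(\lambda,I)\le\frac14$ for some $S\in\cS$ and some compact interval $I$ with $t_0\in\Int I$. A solution defined on $\R$ is regular if all instants are regular for it.
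\end{definition}

\begin{proposition}
\label{prop:stability}
	Let $\lambda$ and $\mu$ be solutions on $I$, let $s\in I$, and let $R>0$. If
	\[
		\int_I\osc_S(\lambda(t),R)\,dt\le\frac R4\qquad\text{and}\qquad|\mu(s)-\lambda(s)|_S\le\frac R2,
	\]
	then $|\mu-\lambda|_S<R$ on $I$. If $\Theta_S(\lambda,I)\le\frac14$, then
	\begin{equation}
	\label{eq:lipschitz}
		|\mu(t)-\lambda(t)|_S\le2|\mu(s)-\lambda(s)|_S\quad\text{for all }t\in I,
	\end{equation}
	$H$ is differentiable at $\lambda(t)$ for a.e.\ $t\in I$, and $\dot\lambda$ has bounded variation on $I$.
\end{proposition}

\begin{proof}
	As long as $|\mu-\lambda|_S\le R$, we have $|\dot\mu-\dot\lambda|_S\le\osc_S(\lambda,R)$. So the distance stays at most $\frac34R$ and never reaches $R$. Letting $R$ decrease to $2|\mu(s)-\lambda(s)|_S$ gives~\eqref{eq:lipschitz}. Next, $\int_I\diam_SF(\lambda(t))\,dt\le r/4$ for all $r>0$, so $F(\lambda(t))$ is a single point for a.e.\ $t$. Finally, if $I=[a,b]$ and $L'$ is the Lipschitz constant of $\lambda$ in the norm $|\cdot|_S$, then
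	\[
		\int_a^{b-h}|\dot\lambda(t+h)-\dot\lambda(t)|_S\,dt\le\int_I\osc_S(\lambda(t),L'h)\,dt\le\frac{L'h}4
	\]
	for all small $h>0$. Hence $\dot\lambda$ has bounded variation.
\end{proof}

The next estimate is of weak type. It covers all solutions, and does not presuppose a flow.

\begin{proposition}
\label{prop:covering}
	Suppose that $\tr(S^TD^2H\,S)\le\nu+N\,d\lambda$, where $\nu$ is a finite nonnegative measure and $N\ge0$ is a constant. Let $K$ be compact and $O\supset K$ be open. Then, for all intervals $I=[a,b]$ of sufficiently small length $|I|$, the set
	\[
		\big\{\lambda(a):\ \lambda\text{ is a solution on }I,\ \ \lambda(I)\cap K\ne\emptyset,\ \ \Theta_S(\lambda,I)>\tfrac14\big\}
	\]
	has outer Lebesgue measure at most $C_d\,|I|\,\nu(O)$.
\end{proposition}

\begin{proof}
	We may assume that $S$ is the identity, and we drop the index $S$.

	First we bound the oscillation. Let $G=H+\frac\kappa2|\lambda|^2$ be convex, and let $B=B(\lambda_0,2r)$ be an open ball. If $|\mu-\lambda_0|\le r$ and $\xi\in\partial G(\mu)$, then monotonicity of $\partial G$ gives
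	\[
		\langle\xi-\xi_B,\mu'-\mu\rangle\le\langle\nabla G(\mu')-\xi_B,\mu'-\mu\rangle\le r\,|\nabla G(\mu')-\xi_B|
	\]
	for a.e.\ $\mu'\in B(\mu,r)\subset B$. Integrating the positive part of the left hand side over $B(\mu,r)$ and using~\eqref{eq:poincare}, we get $|\xi-\xi_B|\le C_dr^{1-d}\Delta G(B)$. Therefore
	\begin{equation}
	\label{eq:osc}
		\osc(\lambda_0,r)\le C_d\,r^{1-d}\,\nu(B(\lambda_0,2r))+N'r,
	\end{equation}
	where $N'$ depends only on $N$, $\kappa$, and $d$.

	Let $\lambda$ be one of the solutions in the statement. Call $r$ a bad radius for $\lambda$ if $\int_I\osc(\lambda(t),r)\,dt>r/4$. Bad radii exist, and they are less than $8L|I|$. Choose a bad radius $r_\lambda$ that exceeds half of their supremum, and consider the tube
	\[
		\cT_\lambda=\{(t,\mu):\ t\in I,\ |\mu-\lambda(t)|<2r_\lambda\}.
	\]
	If $|I|$ is small, then all these tubes lie in $I\times O$, and $N'|I|\le\frac18$. Integration of~\eqref{eq:osc} along $\lambda$ then yields
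	\begin{equation}
	\label{eq:tube}
		r_\lambda^d\le C_d\,(dt\otimes\nu)(\cT_\lambda).
	\end{equation}

	Group the tubes by the dyadic size of $r_\lambda$. Starting from the largest size, select in each group a maximal family of tubes that are disjoint from each other and from those selected earlier. This gives countably many disjoint tubes, with solutions $\lambda_j$ and radii $r_j$, such that each $\cT_\lambda$ meets some $\cT_{\lambda_j}$ with $r_\lambda\le2r_j$. Then $|\lambda(s)-\lambda_j(s)|\le6r_j$ for some $s\in I$. The radius $12r_j$ is not bad for $\lambda_j$, so Proposition~\ref{prop:stability} gives $|\lambda(a)-\lambda_j(a)|<12r_j$. Thus the balls $B(\lambda_j(a),12r_j)$ cover the set in question. By~\eqref{eq:tube} and disjointness, their total volume is at most $C_d|I|\nu(O)$.
\end{proof}

\begin{proposition}
\label{prop:regular}
	Almost every point of $\R^d$ lies on a regular solution. No other solution passes through such a point, and the regular solutions form a flow that preserves the Lebesgue measure.
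\end{proposition}

\begin{proof}
	Let $B$ be a closed ball whose interior contains the support of $H$. Points outside $B$ lie on constant solutions, which are regular. The flows of the mollified Hamiltonians preserve $B$ and the Lebesgue measure on it. Each of them pushes this measure forward to the compact space of $L$--Lipschitz curves $\R\to B$, taken with the topology of locally uniform convergence. Let $\eta$ be a weak limit of a sequence of these measures. Its support consists of solutions of~\eqref{eq:inclusion}, and its image under each map $\lambda\mapsto\lambda(t)$ is the Lebesgue measure on $B$. We claim that $\eta$--almost every solution is regular.

	Fix $T>0$. For $X\subset\R^d$, let $\mathfrak m(X)$ be the outer $\eta$--measure of the set of solutions that have a nonregular instant $t_0\in[-T,T]$ with $\lambda(t_0)\in X$. The set function $\mathfrak m$ is countably subadditive, and we must show that $\mathfrak m(\R^d)=0$.

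	Take $S\in\cS$. By Theorem~\ref{thm:alberti},
	\[
		\tr(S^TD^2H\,S)=|S^Te|^2\sigma+g\,d\lambda\qquad\text{with }g\in L^1.
	\]
	So Proposition~\ref{prop:covering} applies, for every $N$, with $\nu=|S^Te|^2\sigma+(g-N)_+\,d\lambda$. Let $K$ be compact and $O\supset K$ be open. For small $\delta$, cover $[-T,T]$ by the interiors of intervals $I_j=[j\delta,(j+2)\delta]$ of total length at most $5T$. If $t_0\in\Int I_j$ is a nonregular instant with $\lambda(t_0)\in K$, then $\Theta_S(\lambda,I_j)>\frac14$, so $\lambda(j\delta)$ lies in a fixed set of measure at most $C_d|I_j|\nu(O)$. Summation over $j$ gives $\mathfrak m(K)\le C_dT\nu(O)$. Letting $N\to\infty$ and shrinking $O$ to $K$, we obtain
	\begin{equation}
	\label{eq:key}
		\mathfrak m(K)\le C_d\,T\int_K|S^Te|^2\,d\sigma.
	\end{equation}
	By continuity, this holds for every linear symplectic map $S$.

	The left hand side of~\eqref{eq:key} does not depend on $S$, so we may choose $S$ separately for each $K$. Fix $\theta\in(0,1)$. Translate the dyadic grid so that all its hyperplanes are $\sigma$--null. Since continuous maps are dense in $L^2(\sigma)$, there are a generation of closed cubes $K$ of this grid and unit vectors $e_K$ such that
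	\[
		\sum_K\int_K|e-e_K|^2\,d\sigma\le\theta^4.
	\]
	Let $S_K$ multiply $e_K$ by $\theta$, multiply $Je_K$ by $\theta^{-1}$, and fix the orthogonal complement of these two vectors. This map is symmetric and symplectic, and $|S_K^Te|\le\theta+\theta^{-1}|e-e_K|$. Hence~\eqref{eq:key} gives
	\[
		\mathfrak m(\R^d)\le\sum_K\mathfrak m(K)\le2C_d\,T\,\theta^2\big(\sigma(\R^d)+1\big).
	\]
	Since $\theta$ and $T$ are arbitrary, the claim follows.

	A countable union of compact sets of regular solutions has full $\eta$--measure, so their initial points fill a set of full measure in $B$. By~\eqref{eq:lipschitz}, a solution that meets a regular one coincides with it, and regular solutions depend continuously on their initial points. Thus they form a flow. It preserves the Lebesgue measure, because all the maps $\lambda\mapsto\lambda(t)$ send $\eta$ to this measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
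	Cover $T^*M$ by countably many open sets $\Omega_j$, each relatively compact in a canonical chart. Using a cutoff, choose a compactly supported semiconvex function $H_j$ on $\R^d$ that equals $H$ on $\Omega_j$. Let $\phi_j^t$ be its flow from Proposition~\ref{prop:regular}, defined on a set $\cR_j$ of full measure. Call a maximal solution on $T^*M$ regular if, for every $j$, each of its arcs lying in $\Omega_j$ is a trajectory of $\phi^t_j$. Let $\cR$ be the union of these solutions.

	Let $Z$ be the smallest set that contains all the sets $\Omega_j\setminus\cR_j$ and is invariant under the maps $\phi_j^t$, $t\in\Q$, regarded as partially defined maps of $\Omega_j$ to itself. There are countably many finite compositions of these maps, so $Z$ is null. Let $\lambda$ be a maximal solution with $\lambda(0)\notin Z$. For a rational $t$ in its domain, divide the interval between $0$ and $t$ at rational instants into arcs, each lying in some $\Omega_j$. By induction and Proposition~\ref{prop:regular}, each arc is a trajectory of the corresponding flow $\phi^t_j$, and its ends are outside $Z$. So $\lambda(t)\notin Z$ at all rational instants, and therefore $\lambda$ is regular. Hence $\cR$ has full measure.

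	A compact arc of a regular solution is a finite union of arcs to which Proposition~\ref{prop:stability} applies. This proves items~\ref{item:unique} and~\ref{item:stable}; the function $H$ is constant because $\frac d{dt}H(\lambda)=\langle\nabla H,J\nabla H\rangle=0$ for a.e.\ $t$. Finally, $\phi^t$ is injective, and by item~\ref{item:stable} it coincides near each point of its domain with a fixed composition of maps $\phi_j^\tau$. So it preserves the measure.
\end{proof}

Optimality rests on the following identity. Let $\lambda=(q,p)$ be a solution for one of the functions $H_j$, which we again denote by $H$, and let $\Theta_S(\lambda,I)\le\frac14$ on $I=[a,b]$. Let $v=(w,\pi)$, where $w$ is Lipschitz and $\pi$ is measurable, and suppose that $|v|_S\le R$ on $I$. Since $\langle\nabla H(\lambda),v\rangle=\langle\pi,\dot q\rangle-\langle\dot p,w\rangle$, we have
\begin{equation}
\label{eq:action}
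	\int_I\big(\langle p+\pi,\dot q+\dot w\rangle-H(\lambda+v)\big)dt-\int_I\big(\langle p,\dot q\rangle-H(\lambda)\big)dt
	=\langle p,w\rangle\Big|_a^b+\int_I\langle\pi,\dot w\rangle\,dt-\int_ID\,dt,
\end{equation}
where $D=H(\lambda+v)-H(\lambda)-\langle\nabla H(\lambda),v\rangle$. As $S$ is symplectic, $|\langle\xi,v\rangle|\le|J\xi|_S|v|_S$ for all $\xi$. So the mean value theorem gives $|D|\le R\osc_S(\lambda,R)$, and
\begin{equation}
\label{eq:remainder}
	\int_I|D|\,dt\le\frac{R^2}4.
\end{equation}

\begin{proposition}
\label{prop:growth}
	Let the main assumption hold, let $K\subset\Omega_j$ be compact, and let $S$ be a linear symplectic map. There exist $\rho,c,C>0$ with the following property. If an extremal $\lambda=(q,p):[a,b]\to K$ has $\Theta_S(\lambda,[a,b])\le\frac14$ with respect to $H_j$, then every admissible trajectory $\tilde q=q+w$ with $\|w\|_\infty\le\rho$ satisfies, whatever its control,
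	\begin{equation}
	\label{eq:growth}
		\cJ(\tilde q)-\cJ(q)\ge\langle p,w\rangle\Big|_a^b+c\|w\|_\infty^2-C\big(|w(a)|^2+|w(b)|^2\big).
	\end{equation}
\end{proposition}

\begin{proof}
	Multiplying $S$ on the right by a unitary map does not change $|\cdot|_S$, and the unitary group acts transitively on Lagrangian subspaces. So we may assume that $S$ preserves the subspace $\{q=0\}$. Then
	\[
		|(w,\pi)|_S^2=|A^{-1}w|^2+|A^T(\pi-Qw)|^2
	\]
	for an invertible matrix $A$ and a symmetric matrix $Q$. Put
	\[
		\alpha=A^{-1}w,\qquad r=\max_{[a,b]}|\alpha|,\qquad \pi=Qw+r\,(A^T)^{-1}\frac{\dot\alpha}{|\dot\alpha|},
	\]
	where the last fraction is zero when $\dot\alpha=0$. Then $v=(w,\pi)$ satisfies $|v|_S\le\sqrt2\,r$, so $\lambda+v\in\Omega_j$ if $\rho$ is small. By the definition of $H$, the control $\tilde u$ of $\tilde q$ satisfies $\ell(\tilde q,\tilde u)\ge\langle p+\pi,\dot{\tilde q}\rangle-H(\lambda+v)$. Hence~\eqref{eq:action} and~\eqref{eq:remainder} give
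	\[
		\cJ(\tilde q)-\cJ(q)\ge\Big(\langle p,w\rangle+\tfrac12\langle Qw,w\rangle\Big)\Big|_a^b+r\int_a^b|\dot\alpha|\,dt-\frac{r^2}2.
	\]
	Since $\int_a^b|\dot\alpha|\,dt\ge r-|\alpha(a)|$, the last two terms add up to at least $\frac14r^2-|\alpha(a)|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Let $\lambda_0$ belong to the set $\cR$ constructed above. By Proposition~\ref{prop:inclusion}, the solution through $\lambda_0$ is an extremal, and there is no other. Every instant has a neighborhood $I$ on which Proposition~\ref{prop:growth} applies. We shrink $I$, keeping $S$ and the constants. Since $f$ is locally bounded, we may assume that for $[a,b]\subset I$ every admissible trajectory with $\tilde q(a)=q(a)$ has $\|w\|_\infty\le\rho$ on $[a,b]$. If also $\tilde q(b)=q(b)$, then~\eqref{eq:growth} reads $\cJ(\tilde q)\ge\cJ(q)+c\|w\|_\infty^2$. This proves the first item.

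	Let $\ell=0$ and $H(\lambda_0)>0$. By the first item, no other trajectory joins $q(a)$ to $q(b)$ in time exactly $b-a$. Suppose that $\tilde q(a)=q(a)$ and $\tilde q(b')=q(b)$ with $a\le b'<b$. We apply~\eqref{eq:growth} on $[a,b']$. Here $w(b')=\int_{b'}^b\dot q\,dt$ and $\langle p,\dot q\rangle=H(\lambda_0)$, so
	\[
		0\ge\langle p(b'),w(b')\rangle-C|w(b')|^2\ge H(\lambda_0)(b-b')-(C+1)L^2(b-b')^2.
	\]
	This is impossible when $(C+1)L^2|I|<H(\lambda_0)$.
\end{proof}

\begin{remark}
	Propositions~\ref{prop:covering} and~\ref{prop:growth}, with $S$ the identity and $\nu=(\Delta H_j)_+$, also give a rate. In any compact subset of $T^*M$, the initial points of the extremals that are not optimal on $[0,\tau]$ form a set of measure $O(\tau)$ as $\tau\to0$.
\end{remark}

\section{Linearized flow and optimality of long arcs}
\label{sec:jacobi}

In this section, we extend the Jacobi condition to almost all extremals. Fix $T>0$, and put $\mathbb D=[0,T]\cap T\Q$.

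\begin{theorem}
\label{thm:differential}
	Let $H$ be locally semiconvex. For almost every $\lambda_0$ whose solution $\lambda$ is defined on $[0,T]$ and for every $t\in\mathbb D$, there is a linear symplectic map $\Phi_t:T_{\lambda_0}T^*M\to T_{\lambda(t)}T^*M$ such that, in coordinates, all solutions $\mu$ of~\eqref{eq:inclusion} satisfy
	\[
		\mu(t)=\lambda(t)+\Phi_t(\mu(0)-\lambda_0)+o(|\mu(0)-\lambda_0|).
	\]
\end{theorem}

Let $\Lambda_t$ be the preimage under $\Phi_t$ of the tangent space to the fiber $T^*_{q(t)}M$. The Lagrangian subspaces $\Lambda_t$ form the Jacobi curve of the extremal.

\begin{definition}
	A broken Jacobi field consists of instants $0=t_0<\dots<t_N=T$ in $\mathbb D$ and vectors $\zeta_1,\ldots,\zeta_N\in T_{\lambda_0}T^*M$ such that, with $\zeta_0=\zeta_{N+1}=0$,
	\[
		\zeta_{i+1}-\zeta_i\in\Lambda_{t_i}\quad\text{for }i=0,\ldots,N.
	\]
	Let $v_i\in T_{q(t_i)}M$ be the common projection of $\Phi_{t_i}\zeta_i$ and $\Phi_{t_i}\zeta_{i+1}$. The field is nontrivial if some $v_i\ne0$. Its index form is $\cI=\sum_i\omega(\zeta_i,\zeta_{i+1})$.
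\end{definition}

So $\cI$ is twice the symplectic area of a closed polygon whose sides follow the Jacobi curve. For a smooth Hamiltonian, this is the classical second variation on broken Jacobi fields. Its symplectic description, including the bang--bang case, goes back to Agrachev and Gamkrelidze~\cite{AgrachevGamkrelidze}. Below, a strong local minimizer is a minimizer among the uniformly close trajectories.

\begin{theorem}
\label{thm:jacobi}
	Suppose that the main assumption holds. For almost every $\lambda_0$ whose extremal $(q,p)$ is defined on $[0,T]$, the following is true.
	\begin{enumerate}
		\item If $\cI>0$ for all nontrivial broken Jacobi fields, then there is a $C^2$ function $\psi$ with $d\psi(q(T))=p(T)$ such that $q$ is a strict strong local minimizer of $\cJ(\tilde q)-\psi(\tilde q(T))$ among the trajectories starting at $q(0)$. In particular, $q$ is a strict strong local minimizer in problem~\eqref{eq:problem}.
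		\item If $\cI<0$ for some broken Jacobi field, then $q$ is not a strong local minimizer of this functional for any $C^2$ function $\psi$ with $d\psi(q(T))=p(T)$.
	\end{enumerate}
\end{theorem}

Both proofs reduce to a short arc in one chart. Fix $j$, $S\in\cS$, and $\tau>0$. Let $E=E(j,S,\tau)$ be the set of points $\mu\in\cR_j$ whose trajectories $\phi_j^t(\mu)=(q_\mu(t),p_\mu(t))$ have $\Theta_S\le\frac14$ on $[0,\tau]$. By~\eqref{eq:lipschitz}, the map $\phi_j^\tau$ is Lipschitz on $E$. Choose a Lipschitz extension of this restriction to $\R^d$. We call a point of $E$ \emph{good} if it is a density point of $\overline E$ and the extension is differentiable at it. The other points of $E$ form a null set.

Let $\lambda_0$ be a good point, $(q,p)$ its trajectory, and $\Phi$ the differential of the extension at $\lambda_0$. By density, for every vector $\zeta$ the set $E$ contains points of the form $\lambda_0+r\zeta+o(r)$ as $r\to0$, uniformly for bounded $\zeta$. For $\mu\in E$, put
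\begin{gather*}
	W(\mu)=\big(q_\mu(0)-q(0),\ q_\mu(\tau)-q(\tau)\big),\qquad
	\Pi(\mu)=\big(p(0)-p_\mu(0),\ p_\mu(\tau)-p(\tau)\big),\\
	\cA(\mu)=\int_0^\tau\big(\langle p_\mu,\dot q_\mu\rangle-H_j\big)\,dt,\qquad
	\cE(\mu)=\cA(\mu)-\cA(\lambda_0)-\langle p,q_\mu-q\rangle\Big|_0^\tau.
\end{gather*}
Let $V,P:\R^d\to\R^d$ be the differentials of $W$ and $\Pi$ at $\lambda_0$, and let $b(\zeta,\zeta')=\langle P\zeta,V\zeta'\rangle$.

\begin{proposition}
\label{prop:expansion}
	Every solution for $H_j$ that starts at $\lambda_0+\zeta$ arrives at time $\tau$ at the point $\phi_j^\tau(\lambda_0)+\Phi\zeta+o(|\zeta|)$. The form $b$ is symmetric, and $\Phi$ is symplectic. If $\mu=\lambda_0+r\zeta+o(r)\in E$, then
	\begin{equation}
	\label{eq:expansion}
		\cE(\mu)=\tfrac12r^2\,b(\zeta,\zeta)+o(r^2).
	\end{equation}
\end{proposition}

\begin{proof}
	For the first claim, choose a point of $E$ at distance $o(|\zeta|)$ from $\lambda_0+\zeta$, and compare the given solution with its trajectory by~\eqref{eq:lipschitz}.

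	Let $\mu,\mu'\in E$, $v=\phi_j^t(\mu')-\phi_j^t(\mu)$, and $R=2|\mu'-\mu|_S$. Then $|v|_S\le R$ and $\int_0^\tau|\dot v|_S\,dt\le R/4$. So~\eqref{eq:action} and~\eqref{eq:remainder}, applied along the trajectory of $\mu$, give
	\begin{equation}
	\label{eq:taylor}
		\cE(\mu')-\cE(\mu)=\langle\Pi(\mu),W(\mu')-W(\mu)\rangle+O(|\mu'-\mu|^2),
	\end{equation}
	with a constant that depends only on $S$. Fix an integer $k$, and join $\lambda_0$ to $\mu$ by a chain of points $\lambda_0+\frac ikr\zeta+o(r)\in E$, $i=0,\ldots,k$. Summing~\eqref{eq:taylor} along the chain, we get
	\[
		\cE(\mu)=\frac{k-1}{2k}\,r^2\,b(\zeta,\zeta)+O(r^2/k)+o(r^2).
	\]
	Since $k$ is arbitrary, \eqref{eq:expansion} follows. Now divide~\eqref{eq:taylor} by $r^2$ and pass to the limit:
	\[
		\tfrac12b(\zeta',\zeta')-\tfrac12b(\zeta,\zeta)=b(\zeta,\zeta'-\zeta)+O(|\zeta'-\zeta|^2).
	\]
	The terms of first order in $\zeta'-\zeta$ show that $b$ is symmetric. It remains to note that $b(\zeta,\zeta')-b(\zeta',\zeta)=\omega(\Phi\zeta,\Phi\zeta')-\omega(\zeta,\zeta')$.
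\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:differential}]
	The flow preserves the measure, and there are countably many sets $E(j,S,\tau)$ with $\tau\in\mathbb D$. Hence, for almost every $\lambda_0$, each point $\lambda(t)$ with $t\in\mathbb D$ is good for every such set that contains it. We fix such a $\lambda_0\in\cR$ for the rest of the section. By regularity and compactness, every partition of $[0,T]$ by points of $\mathbb D$ with small enough mesh is \emph{fine} in the following sense: its $i$-th arc lies in some $\Omega_j$ and starts at a good point of some set $E_i=E(j,S,t_i-t_{i-1})$. Take a fine partition that contains $t$, and compose the maps given by Proposition~\ref{prop:expansion}.
\end{proof}

We return to one arc, now under the main assumption, and suppose that it lies in $\Omega_j$. For an admissible trajectory $\tilde q=q+w$ on $[0,\tau]$, put
\[
	W(\tilde q)=(w(0),w(\tau)),\qquad\cE(\tilde q)=\cJ(\tilde q)-\cJ(q)-\langle p,w\rangle\Big|_0^\tau.
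\]
If $\mu\in E$ is close to the starting point of the arc, then its trajectory is an extremal with cost $\cA(\mu)$. So this notation agrees with the previous one.

\begin{proposition}
\label{prop:liminf}
	Let $\tilde q_k\to q$ uniformly and $r_k\to0$. If $W(\tilde q_k)/r_k\to Y$ and $\cE(\tilde q_k)/r_k^2\to s\in\R$, then $Y=V\zeta$ for some $\zeta$, and $s\ge\frac12b(\zeta,\zeta)$.
\end{proposition}

\begin{proof}
	Proposition~\ref{prop:growth}, applied to the extremal that starts at a nearby point $\mu\in E$, gives
	\[
		\cE(\tilde q_k)\ge\cE(\mu)+\langle\Pi(\mu),W(\tilde q_k)-W(\mu)\rangle-C|W(\tilde q_k)-W(\mu)|^2.
	\]
	Let $\mu$ differ from the starting point of the arc by $r_k\zeta+o(r_k)$. By~\eqref{eq:expansion}, we obtain for all $\zeta$
	\begin{equation}
	\label{eq:liminf}
		s\ge\tfrac12b(\zeta,\zeta)+\langle P\zeta,Y-V\zeta\rangle-C|Y-V\zeta|^2.
	\end{equation}
	On $\ker V$, the right hand side is affine in $\zeta$ and bounded above. Hence $Y\perp P(\ker V)$. Symmetry of $b$ gives $P(\ker V)\subset(\im V)^\perp$. Since $P$ is injective on $\ker V$, these two spaces have the same dimension and coincide. So $Y=V\zeta$ for some $\zeta$, and we substitute this $\zeta$ into~\eqref{eq:liminf}.
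\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jacobi}]
	Take a fine partition. Its arcs may lie in different charts, so we first pass to invariant quantities. Choose $C^2$ functions $\psi_i$ with $\psi_i(q(t_i))=0$ and $d\psi_i(q(t_i))=p(t_i)$. Let $\cJ_i$ be the cost on $[t_{i-1},t_i]$, and put
	\[
		\cF_i(\tilde q)=\cJ_i(\tilde q)-\cJ_i(q)-\psi_i(\tilde q(t_i))+\psi_{i-1}(\tilde q(t_{i-1})).
	\]
	If $\tilde q(0)=q(0)$, then $\sum_i\cF_i=\cJ(\tilde q)-\cJ(q)-\psi_N(\tilde q(T))$. In the chart of the $i$-th arc,
	\[
		\cF_i=\cE_i-\tfrac12\langle\psi_i''w(t_i),w(t_i)\rangle+\tfrac12\langle\psi_{i-1}''w(t_{i-1}),w(t_{i-1})\rangle+o(|W_i|^2).
	\]
	For $\zeta\in T_{\lambda_0}T^*M$ with $\Phi_{t_i}\zeta=(v,\pi)$, put $\beta_i(\zeta)=\langle\pi-\psi_i''v,v\rangle$. This is the symplectic product of $\Phi_{t_i}\zeta$ and the lift of $v$ to the graph of $d\psi_i$, so it does not depend on the chart. Thus~\eqref{eq:expansion} and Proposition~\ref{prop:liminf} hold for $\cF_i$, with the value of $b$ on $\Phi_{t_{i-1}}\zeta$ replaced by $\beta_i(\zeta)-\beta_{i-1}(\zeta)$. For a broken Jacobi field, we have $\beta_0(\zeta_1)=\beta_N(\zeta_N)=0$ and $\beta_i(\zeta_i)-\beta_i(\zeta_{i+1})=\omega(\zeta_i,\zeta_{i+1})$. Therefore
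	\begin{equation}
	\label{eq:index}
		\sum_{i=1}^N\big(\beta_i(\zeta_i)-\beta_{i-1}(\zeta_i)\big)=\cI.
	\end{equation}

	Suppose that the conclusion of the first item fails for all the functions $\psi=\psi_N-k|\cdot-q(T)|^2$, $k=1,2,\ldots$ Then there are trajectories $\tilde q_k=q+w_k\ne q$ that start at $q(0)$, converge uniformly to $q$, and satisfy
	\[
		\sum_i\cF_i(\tilde q_k)+k|w_k(T)|^2\le0.
	\]
	Put $r_k=\max_i|W_i(\tilde q_k)|$. By Proposition~\ref{prop:growth}, $r_k>0$ and $\cF_i(\tilde q_k)\ge-Cr_k^2$. Hence all the ratios $\cF_i(\tilde q_k)/r_k^2$ are bounded, and $w_k(T)=o(r_k)$. Along a subsequence, these ratios converge and $w_k(t_i)/r_k\to v_i$, where $v_0=v_N=0$ and not all $v_i$ vanish. Proposition~\ref{prop:liminf} provides vectors $\zeta_i$ such that $\Phi_{t_{i-1}}\zeta_i$ and $\Phi_{t_i}\zeta_i$ project to $v_{i-1}$ and $v_i$. They form a nontrivial broken Jacobi field, and $\cI\le0$ by the same proposition and~\eqref{eq:index}. This proves the first item.

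	Now let a broken Jacobi field have $\cI<0$. Repeating the vectors $\zeta_i$, we may assume that its partition is fine. We take $\psi_N=\psi-\psi(q(T))$. For small $r>0$, choose points
	\[
		\mu_i=\lambda(t_{i-1})+r\,\Phi_{t_{i-1}}\zeta_i+o(r)\in E_i,
	\]
	and let $(q_i,p_i)$ be the extremal on $[t_{i-1},t_i]$ that starts at $\mu_i$. Let $u$ be the concatenation of their controls, and let $\tilde q$ be its trajectory from $q(0)$. Since $q_1(0)=q(0)+o(r)$ and $q_{i+1}(t_i)=q_i(t_i)+o(r)$, Gronwall's inequality gives $\tilde q-q_i=o(r)$ on each arc. By the equation for $p_i$,
	\[
		\ell(\tilde q,u)-\ell(q_i,u)=\frac d{dt}\langle p_i,\tilde q-q_i\rangle+O(|\tilde q-q_i|^2).
	\]
	As $p_i-p=O(r)$, it follows that $\cE_i(\tilde q)=\cE_i(\mu_i)+o(r^2)$. Now~\eqref{eq:expansion} and~\eqref{eq:index} give $\sum_i\cF_i(\tilde q)=\frac12r^2\cI+o(r^2)$, which is negative for small $r$.
\end{proof}

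\section{Arbitrary sub--Finsler case on Heisenberg groups}
\label{sec:heisenberg}

In the coordinates $(x,y,z)\in\R^n\times\R^n\times\R$ of~\cite{Lok}, a left--invariant sub--Finsler problem on $\Hb{2n+1}$ is the time minimization problem for the system
\[
	(\dot x,\dot y)=u\in U,\qquad 2\dot z=\langle x,\dot y\rangle-\langle\dot x,y\rangle.
\]
We allow any compact convex set $U\subset\R^{2n}$ with $0\in\Int U$. Let $U^\circ=\{s_U\le1\}$ be its polar set. In the left--invariant coordinates $(\xi,\gamma)$ on the fibers, where $\xi=(h,g)\in\R^{2n}$, PMP takes the form (see~\cite{Lok,BaloghCalogero})
\begin{equation}
\label{eq:vertical}
	\dot\xi=-\gamma Ju,\qquad u\in\partial s_U(\xi),\qquad\dot\gamma=0.
\end{equation}
The function $s_U(\xi)$ is constant on every solution, since its derivative is $\langle u,\dot\xi\rangle=0$.

Consider the inclusion $\xi'\in-J\partial(\frac12s_U^2)(\xi)$ on $\R^{2n}=T^*\R^n$. Up to reversal of time, it has the form~\eqref{eq:inclusion}, and positive dilations map its solutions to solutions. So by Theorem~\ref{thm:flow}, it has a unique solution through almost every point of $\partial U^\circ$.

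\begin{definition}
	For such a point $\xi\in\partial U^\circ$, let $R_U^\theta\xi\in\partial U^\circ$ be the value of this solution at time $\theta\in\R$. We call $R_U^\theta$ the rotation by the generalized angle $\theta$.
\end{definition}

This is the characteristic flow of the hypersurface $\partial U^\circ$. For $n=1$, it sends the point $(\cos_{U^\circ}\psi,\sin_{U^\circ}\psi)$ of~\cite{CT1} to $(\cos_{U^\circ}(\psi+\theta),\sin_{U^\circ}(\psi+\theta))$. For every $n$, the rotations preserve the volume of sectors of $U^\circ$, by Theorem~\ref{thm:flow}. They also satisfy the addition formula and, for a.e.\ $\theta$, the Pythagorean identity:
\[
	R_U^{\theta+\psi}=R_U^\theta R_U^\psi,\qquad\Big\langle R_U^\theta\xi,\ J\frac d{d\theta}R_U^\theta\xi\Big\rangle=1.
\]

\begin{theorem}
\label{thm:heisenberg}
	For every $U$, almost every $\xi\in\partial U^\circ$, and all $\gamma\ne0$, there is exactly one extremal that starts at the identity with the covector $(\xi,\gamma)$. Its projection is
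	\[
		(x,y)=\frac1\gamma\,J\big(R_U^{\gamma t}\xi-\xi\big),\qquad
		2z=\frac t\gamma-\frac1{\gamma^2}\big\langle\xi,\,JR_U^{\gamma t}\xi\big\rangle.
	\]
	This curve is a geodesic, and its velocity has locally bounded variation.
\end{theorem}

\begin{proof}
	The solution of~\eqref{eq:vertical} is $R_U^{\gamma t}\xi$, and $u=\gamma^{-1}J\frac d{dt}R_U^{\gamma t}\xi$. This gives $(x,y)$. Then
	\[
		2\dot z=\langle-J(x,y),u\rangle=\frac1\gamma\big\langle R_U^{\gamma t}\xi-\xi,\,u\big\rangle=\frac{1-\langle\xi,u\rangle}\gamma,
	\]
	which gives $z$. By Corollary~\ref{cor:subfinsler}, the last assertion holds for almost all $(\xi,\gamma)\in\R^{2n+1}$. It is preserved by the maps $(\xi,\gamma)\mapsto(c_1\xi,c_2\gamma)$ with $c_1,c_2>0$, which come from scaling of covectors and from dilations of the group. So it holds for almost every $\xi\in\partial U^\circ$ and all $\gamma\ne0$.
\end{proof}

When $U$ admits generalized spherical coordinates, $R_U^\theta$ splits into $n$ plane rotations, and we recover the formulae of~\cite{Lok}. For a general $U$, we do not claim that $R_U^\theta$ can be found by quadratures.

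\section{Case of a typical convex set}
\label{sec:typical}

On $\Hb{3}$, every extremal is a geodesic~\cite{Berestovskii}. We show that in higher dimensions the exceptional set in Theorem~\ref{thm:main} cannot be removed, and that ``full measure'' cannot be replaced by ``open and dense''. Let $\mathcal K$ be the space of convex bodies in $\R^{2n}$ that are symmetric about the origin, with the Hausdorff metric.

\begin{proposition}
	Let $n\ge2$. For all $U$ in a residual subset of $\mathcal K$, the following set is of the first category in $\partial U^\circ$: the set of all $\xi$ for which some extremal with initial covector $(\xi,1)$ is a shortest path on some interval $[0,\tau]$, $\tau>0$.
\end{proposition}

\begin{proof}
	Let $G_k\subset\mathcal K\times S^{2n-1}$ consist of the pairs $(U,\xi/|\xi|)$ for which such an extremal exists with $\tau=1/k$. The conditions $\dot\xi=-Ju$, $\xi\in U^\circ$, $u\in U$, and $\langle\xi,u\rangle=1$ pass to the limit when the bodies converge, the curves $\xi$ converge uniformly, and the controls converge weakly. The distance depends continuously on $U$. So $G_k$ is closed. By the Kuratowski--Ulam theorem, it suffices to show that $G_k$ has empty interior.

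	Take $U\in\mathcal K$ and $\xi^0\in\partial U^\circ$. Unitary maps are automorphisms of the group, so we may assume that the coordinate $h_1$ attains its maximum on $U^\circ$ at $\xi^0$. Put $\xi^*=(1-\varepsilon)\xi^0$ and
	\[
		\zeta=(h_2-h_2^*,\,g_2-g_2^*),\qquad
		\Psi(\xi)=h_1-h_1^*+\delta\sqrt{\rho^2+|\zeta|^2},
	\]
	and define $\tilde U$ by $\tilde U^\circ=\{\xi\in U^\circ:\Psi(\xi)\le0,\ \Psi(-\xi)\le0\}$. We choose small positive numbers $\varepsilon$, $\delta$, and $\rho$, in this order. Then $(1-2\varepsilon)U^\circ\subset\tilde U^\circ\subset U^\circ$, and $\tilde U^\circ$ coincides with $\{\Psi\le0\}$ in a ball about $\xi^*$ whose radius does not depend on $\rho$.

	Start an extremal for $\tilde U$ at a point where $\Psi=0$, $|\zeta|=\rho$, and the coordinates other than $h_1,h_2,g_2$ are those of $\xi^*$. While $\xi$ stays in the ball, the extremal is unique, and after a change of time its velocity $(\dot x,\dot y)$ is $\nabla\Psi$. So $x_1$ grows at unit rate, the point $(x_2,y_2)$ runs along a circle of radius $\rho$ at speed $\delta/\sqrt2$, and the other horizontal coordinates vanish. Two turns take time $O(\rho)$. For small $\rho$, they are completed before $\xi$ leaves the ball and before the length reaches $1/k$.

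	Replace these two turns by one turn along a circle of radius $\sqrt2\rho$ at speed $\delta/2$. The duration and the enclosed area do not change, so the endpoint in $\Hb{2n+1}$ is the same. The norm of a velocity with $\dot x_1=1$ and $(\dot x_2,\dot y_2)=a$, where $|a|\le\delta/\sqrt2$, is the value of the support function of $\tilde U^\circ$ on it. The maximum is attained in the ball, at a point with $|\zeta|\le\rho$, and equals
	\[
		h_1^*+\langle a,(h_2^*,g_2^*)\rangle-\rho\sqrt{\delta^2-|a|^2}.
	\]
	The linear term integrates to zero over a closed loop, and the last term strictly increases with $|a|$. So the new path is strictly shorter. We have found a pair outside $G_k$ arbitrarily close to $(U,\xi^0/|\xi^0|)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Busemann} H.~Busemann, The isoperimetric problem in the Minkowski plane, \emph{Amer. J. Math.} 69 (1947), 863--871.

\bibitem{Berestovskii} V.\,N.~Berestovskii, Geodesics of nonholonomic left-invariant intrinsic metrics on the Heisenberg group and isoperimetric curves on the Minkowski plane, \emph{Siberian Math. J.} 35 (1994), 1--8.

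\bibitem{CT1} L.\,V.~Lokutsievskiy, Convex trigonometry with applications to sub-Finsler geometry, \emph{Sb. Math.} 210 (2019), 1179--1205.

\bibitem{Lok} L.\,V.~Lokutsievskiy, Explicit formulae for geodesics in left-invariant sub-Finsler problems on Heisenberg groups via convex trigonometry, arXiv:2005.08941.

\bibitem{AgrachevSachkov} A.\,A.~Agrachev, Yu.\,L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{Kupka} I.~Kupka, The ubiquity of Fuller's phenomenon, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990, 313--350.

\bibitem{LNP} E.~Le Donne, S.~Nicolussi Golo, N.~Paddeu, Normal curves in sub-Finsler Lie groups: branching for strongly convex norms and face stability for polyhedral norms, preprint, 2025.

\bibitem{FPR} R.~Fukuoka, J.\,B.~Prudencio, H.\,M.~Rodrigues, Smooth extremals on $C^0$-Finsler manifolds which are not locally minimizing, arXiv:2611.35221.

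\bibitem{ASZ} A.\,A.~Agrachev, G.~Stefani, P.~Zezza, Strong optimality for a bang-bang trajectory, \emph{SIAM J. Control Optim.} 41 (2002), 991--1014.

\bibitem{AgrachevMotta} A.\,A.~Agrachev, M.~Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434.

\bibitem{Ambrosio} L.~Ambrosio, Transport equation and Cauchy problem for BV vector fields, \emph{Invent. Math.} 158 (2004), 227--260.

\bibitem{BianchiniDeNitti} S.~Bianchini, N.~De Nitti, Differentiability in measure of the flow associated with a nearly incompressible BV vector field, \emph{Arch. Ration. Mech. Anal.} 246 (2022), 659--734.

\bibitem{CaravennaCrippa} L.~Caravenna, G.~Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation, \emph{Comm. Partial Differential Equations} 46 (2021), 1488--1520.

\bibitem{GiriSorella} V.~Giri, M.~Sorella, Non-uniqueness of integral curves for autonomous Hamiltonian vector fields, arXiv:2108.05050.

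\bibitem{Alberti} G.~Alberti, Rank one property for derivatives of functions with bounded variation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 123 (1993), 239--274.

\bibitem{Yang} J.~Yang, Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications, arXiv:2008.05588.

\bibitem{Clarke} F.\,H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Filippov} A.\,F.~Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AgrachevGamkrelidze} A.\,A.~Agrachev, R.\,V.~Gamkrelidze, Symplectic geometry for optimal control, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990, 263--277.

\bibitem{BaloghCalogero} Z.\,M.~Balogh, A.~Calogero, Infinite geodesics of sub-Finsler distances in the Heisenberg groups, arXiv:1807.10369.

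\end{thebibliography}

\end{document}
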